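# Outgrowing the Latent Space: A Threshold at Reliance 3/4 for Network Summaries Near Their Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** AgentCue (Zhu et al., 2026) fits a latent space model to the cumulative collaboration and participation networks of $n$ workers, who then follow the fit with a reliance $\omega$. Its error bound after $t$ checkpoints is of order $1/t$ up to logarithms, and assumes that the cumulative means stay inside the model. We determine how far the bound extends when the feedback loop itself produces the means. We fix the network size, take $\omega<1$ and baseline preferences of exactly the fitted dimension $d$, and apply AgentCue's choice rule to both networks. Our results hold on the positive-probability event that the loop converges to its interior fixed point.

The squared log-mean error is $O_P(1/t)$ for $\omega\le3/4$ and has exact order $t^{-4(1-\omega)}$ for $\omega>3/4$. Above $3/4$, for almost all preferences, no latent space model of dimension at most $n-(d+1)(4d+7)$ beats the slower rate, even with oracle parameters. For the participation network alone, with almost all preferences and enough workers and task types, we study the smallest dimension that restores the rate $t^{-1+o(1)}$. It jumps to $2d^2+4d+1$ just above $3/4$. As $\omega\to1$ outside a discrete set, its logarithm is asymptotic to $\pi\sqrt{(d+1)/\{6(1-\omega)\}}$.

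## 1 Introduction

In a decentralized multi-agent system, workers pick their own sub-tasks and collaborators, and the record of past choices soon becomes too long to read. AgentCue (Zhu et al., 2026) condenses the record into two count networks, fits a Poisson latent space model at each checkpoint, and shows the fit to the workers. The estimate thus helps to generate its own future data.

Zhu et al. give two analyses of this design. Their Theorem A.1 allows the counts to depend on the history and bounds the squared log-mean error by $(n+m)/(nt)$, up to logarithms, for $n$ workers and $m$ task types. It requires the cumulative conditional means to follow the model exactly at every checkpoint. Their Section 3.4 proposes a choice rule with a reliance $\omega$ and replaces fitted shares by observed shares. For $\omega<1$ and low-rank preferences, it finds a locally stable fixed point inside the model. Together, the two analyses suggest that the error bound should hold near this fixed point for every $\omega<1$.

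The obstacle is that the networks are cumulative. They sum the choices made along the whole approach to the fixed point, and a sum of matrices with low-rank logarithms need not have a low-rank logarithm. For $\omega>1/2$, the distance to the fixed point is of order $t^{-(1-\omega)}$. The model absorbs this displacement to first order but not to second order, and the second-order term exceeds the sampling noise $t^{-1/2}$ when $\omega>3/4$. As $\omega$ approaches one, more and more higher-order terms exceed the noise.

We make three contributions. All concern a fixed network size, the actual dimension-$d$ fit, and the event of convergence to the fixed point.

(i) For the estimator, the rate $1/t$ holds exactly when $\omega\le3/4$. Pearson's statistic has its classical limit below $3/4$ and diverges above it.

(ii) For the model, the slower rate is a lower bound for every latent space summary of dimension up to $n-O(d^2)$, for almost all preferences.

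(iii) For the participation network alone, in large networks with generic preferences and reliance, the required dimension grows like a partition function of $1/(1-\omega)$. One-dimensional preferences can therefore produce arbitrarily many dimensions above the noise level.

## 2 Background and Related Work

**Latent Space Models.** The model descends from Hoff et al. (2002), Ma et al. (2020), and the joint construction of Fan et al. (2024). Tian et al. (2026) develop likelihood inference for latent space models, and Taing and Levin (2026) study embeddings of the wrong dimension. In these works, the network does not react to the fit. In our setting, the preferences and the limiting network both have the fitted dimension, and the feedback alone creates the lack of fit.

**Stochastic Approximation and Reinforced Processes.** Zhang (2016) gives first-order almost sure limits for multivariate recursions with slow attraction. The closest probabilistic work is Maulik et al. (2024, Theorem 2.14 and Corollary 2.17). They expand a one-dimensional reinforced walk to higher orders and show that the quadratic term overtakes the noise at slope $3/4$. Our threshold comes from the same comparison of exponents, and Lemma 3 is a multivariate analogue of their expansion. Dereich and Kassing (2019) separate tangential from normal fluctuations around a manifold of optima. These works do not study distance to a refitted model. Our task is to show that the higher-order terms leave the model and to count the dimensions they occupy.

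**Spectra of Kernel Matrices.** Counting monomials to find the orders of singular values is familiar from the flat limit of kernel matrices (Barthelmé and Usevich, 2021). Here the variables are Taylor coefficients of random trajectories, coupled through likelihood equations. Lemma 5 shows that this coupling imposes no polynomial relation on a small set of nodes.

## 3 Methodology

### 3.1 Latent Space Model and Estimation

Let $E$ consist of the collaboration pairs $\{i,\ell\}$, with $i<\ell\le n$, and the participation pairs $(i,k)\in[n]\times[m]$. The vector $Y^{(t)}$ holds their cumulative counts at checkpoint $t$, with $Y^{(0)}=0$. Operations on vectors are entrywise. A tuple $\Theta=(\alpha,\beta,\gamma,Z,W)$ has log-means

$$
\eta_{i\ell}(\Theta)=\alpha_i+\alpha_\ell+z_i^\top z_\ell,\qquad \eta_{ik}(\Theta)=\beta_i+\gamma_k+z_i^\top w_k. \tag{1}
$$

Write $\mathcal P_D$ for the set of all tuples with positions in $\mathbb R^D$. Any tuple can be centered, so that $\beta$ and the columns of $Z$ and $W$ sum to zero, without changing $\eta$.

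Fix $d\ge1$ and $R_z,R_w,\kappa>0$. As in the theory of Zhu et al., a tuple in $\mathcal P_d$ is feasible if it is centered and satisfies $\|z_i\|_2\le2R_z$ and $\|w_k\|_2\le2R_w$. The estimate $\widehat\Theta^{(t)}$ minimizes $\sum_e\{\exp(\eta_e)-Y_e^{(t)}\eta_e\}$ over feasible tuples, with ties broken by a fixed rule. The fitted means are $\widehat\theta^{(t)}=\exp\eta(\widehat\Theta^{(t)})$. When no minimizer exists, as at $t=0$, we set $\widehat\theta^{(t)}\equiv1$.

### 3.2 The Feedback Loop

Group $0$ contains the collaboration pairs, and group $i\in[n]$ contains the participation pairs of worker $i$. Between checkpoints $t$ and $t+1$, group $g$ receives a fixed number $b_g\ge1$ of counts. Given the history $\mathcal F_t$, all counts are independent, and each falls on $e\in g$ with probability

$$
\phi_e^{(t)}=\frac{(\widehat\theta_e^{(t)})^\omega\exp(u_e)}{\sum_{e'\in g}(\widehat\theta_{e'}^{(t)})^\omega\exp(u_{e'})}, \tag{2}
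$$

where $u$ holds the baseline preferences. For participation, (2) is the rule of Zhu et al. They state no formal rule for collaboration, so we use the same one. Remark 1 shows that the threshold does not depend on this extension.

**Assumption 1.** We have $0\le\omega<1$ and $u=\lambda\eta(\Theta^\circ)$, where $\lambda=1-\omega$ and $\Theta^\circ\in\mathcal P_d$. After centering, $\|z_i^\circ\|_2\le R_z$, $\|w_k^\circ\|_2\le R_w$, and $Z^{\circ\top}Z^\circ/n\succeq\kappa I_d$. Also $n\ge\max\{n_0,2d+4\}$, where $n_0=n_0(d,R_z,R_w,\kappa)$ is the constant in Section A.1.

Assumption 1 is the favorable case in which the fixed point belongs to the model. The fixed point and the event of convergence are

$$
\mu_e=\frac{b_g\exp\eta_e(\Theta^\circ)}{\sum_{e'\in g}\exp\eta_{e'}(\Theta^\circ)}\quad(e\in g),\qquad \mathcal E=\{Y^{(t)}/t\to\mu\}. \tag{3}
$$

### 3.3 Estimation Targets and Errors

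We keep the target and loss of Zhu et al. The target is the cumulative conditional mean $\theta_{\star,e}^{(t)}=b_g\sum_{r=0}^{t-1}\phi_e^{(r)}$. The loss is $\mathrm{Err}_t=\mathrm{Err}^A_t+\mathrm{Err}^B_t$, where

$$
\mathrm{Err}^A_t(\Theta)=\frac1{n^2}\sum_{i<\ell}\{\eta_{i\ell}(\Theta)-\log\theta^{(t)}_{\star,i\ell}\}^2,\qquad
\mathrm{Err}^B_t(\Theta)=\frac1{nm}\sum_{i,k}\{\eta_{ik}(\Theta)-\log\theta^{(t)}_{\star,ik}\}^2. \tag{4}
$$

Limits are taken as $t\to\infty$ with everything else fixed. We write $\widetilde O(t^{-a})$ for a quantity that is $O(t^{-a+\delta})$ for every $\delta>0$. Constants in almost sure bounds may be random. "Almost every $\Theta^\circ$" refers to Lebesgue measure on $\mathcal P_d$.

## 4 Main Results

### 4.1 The Threshold

Let $\|v\|^2=\sum_e\mu_ev_e^2$. Define the weighted error, Pearson's statistic, and the model dimension by

$$
\mathcal R_t=\|\log\widehat\theta^{(t)}-\log\theta_\star^{(t)}\|^2,\qquad X_t^2=\sum_e\frac{(Y_e^{(t)}-\widehat\theta_e^{(t)})^2}{\widehat\theta_e^{(t)}},\qquad p=(d+2)n+(d+1)m-\binom{d+2}2.
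$$

The error $\mathcal R_t$ is within fixed factors of $\mathrm{Err}_t(\widehat\Theta^{(t)})$.

**Theorem 1.** *Under Assumption 1, $\mathbb P(\mathcal E)>0$. Conditionally on $\mathcal E$, the following hold.*

*(i) If $\omega<3/4$, then $t\mathcal R_t\Rightarrow\chi^2_{p-n-1}$ and $X_t^2\Rightarrow\chi^2_{|E|-p}$.*

*(ii) If $\omega=3/4$, then $t\mathcal R_t$ and $X_t^2$ are bounded in probability.*

*(iii) If $\omega>3/4$, then $t^{4(1-\omega)}\mathcal R_t$ and $t^{3-4\omega}X_t^2$ converge almost surely to the same finite, strictly positive random variable.*

When $b_0\asymp n$, $b_i\asymp1$, and $\Theta^\circ$ is bounded, we have $\mathcal R_t\asymp n\,\mathrm{Err}_t$. Part (i) then gives the scale $(n+m)/(nt)$ of Zhu et al. without assuming that the target lies in the model. By part (iii), their log-mean bound does not extend to $\omega>3/4$, with any constant, at any failure probability below $\mathbb P(\mathcal E)$. In that range, Pearson's test eventually rejects dimension $d$, although the preferences have dimension $d$.

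### 4.2 A Lower Bound for All Latent Space Summaries

An analyst might keep the loop unchanged and describe its output with another estimator or a larger dimension $D$. Neither helps until $D$ is close to $n$.

**Theorem 2.** *Let $\omega>3/4$ and $D\le n-(d+1)(4d+7)$. For almost every $\Theta^\circ$ satisfying Assumption 1, almost surely on $\mathcal E$,*

$$
\liminf_{t\to\infty}\ t^{4(1-\omega)}\inf_{\Theta\in\mathcal P_D}\mathrm{Err}_t^A(\Theta)>0.
$$

*In contrast, $\inf_{\Theta\in\mathcal P_{n-1}}\mathrm{Err}_t(\Theta)=0$ for every $t\ge1$.*

The infimum has no radius constraint and may use the target itself. By Theorem 1, the dimension-$d$ fit already attains this order. For $d=2$, the value in the AgentCue experiments, the bound covers every $D\le n-45$. The cause is a negative direction in the log-mean matrix, which a Gram matrix cannot reproduce.

### 4.3 The Dimension of the Participation Network

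The participation model has no such sign constraint, so extra dimensions do help there.

**Theorem 3.** *For each $\omega\in(3/4,1)$, there are integers $D^*$ and $N_0$, depending only on $d$ and $\omega$, with the following property. If $n,m\ge N_0$, then for almost every $\Theta^\circ$ satisfying Assumption 1, almost surely on $\mathcal E$,*

$$
\inf_{\Theta\in\mathcal P_D}\mathrm{Err}^B_t(\Theta)\ 
\begin{cases}
=\widetilde O(t^{-1}), & D\ge D^*,\\
\asymp t^{-2j(D)(1-\omega)}, & D<D^*,
\end{cases}
$$

*where $j(D)$ is a nonrandom integer with $0\le2j(D)(1-\omega)<1$. Moreover:*

*(i) $D^*\ge2d^2+4d+1$, with equality for $3/4<\omega\le5/6$.*

*(ii) As $\omega\to1$ outside a set with finitely many points in each interval $(3/4,1-\delta]$,*

$$
\log D^*=\pi\sqrt{\frac{d+1}{6(1-\omega)}}+O\Big(\log\frac1{1-\omega}\Big).
$$

For $d=2$, crossing $3/4$ raises the required dimension from 2 to 17. Outside the exceptional set, it then grows faster than every power of $1/(1-\omega)$. The upper rates need no oracle. Since $\log Y^{(t)}=\log\theta_\star^{(t)}+\widetilde O(t^{-1/2})$ on $\mathcal E$, a least-squares fit to the participation log-counts attains them.

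**Remark 1.** Suppose the collaboration network is removed from both the loop and the fit, and the centered $W^\circ$ has rank $d$. The bound $O_P(1/t)$ for $\omega\le3/4$ and Theorem 3 remain true; see the end of Section A.5. The participation rule of Zhu et al. thus produces the threshold by itself.

## 5 Discussion

A stable fixed point inside the model does not guarantee that the model describes the cumulative networks at the parametric rate. Under Assumption 1, local stability holds for all $\omega<1$, while the rate holds only up to $\omega=3/4$. Beyond that value, extra dimensions in a participation network may reflect the feedback alone and need not represent further traits of the workers.

The results have four limits. They are asymptotic in $t$ and say nothing about runs with a few checkpoints. We do not claim that $\mathcal E$ has probability one. We analyze the exact constrained minimizer, and do not cover a ridge penalty or a loop whose fitted dimension exceeds that of the preferences. Finally, the lower bounds concern summaries of the form (1): the uncompressed counts estimate the target with squared error $\widetilde O(1/t)$.

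# Supplementary Material

## A Theoretical Development

Section A.1 reduces the loop to a smooth recursion. Section A.2 expands the recursion and shows that its coefficients are generic. Sections A.3–A.5 prove the theorems. Assumption 1 holds throughout.

### A.1 Local Form of the Loop

Shifting $\alpha^\circ$ and $\beta^\circ$ so as to add a constant to each group leaves the loop unchanged. We therefore assume $\eta(\Theta^\circ)=\log\mu$.

We use Lemmas A.4, A.6, and A.7 of Zhu et al. in the following form. For centered $\Theta^\circ$, consider the centered perturbations whose position blocks $U,V$ make $Z^{\circ\top}U/n+W^{\circ\top}V/m$ symmetric. They form a space of dimension $p$. For $n\ge n_0$:

- The derivative $D\eta(\Theta^\circ)$ is injective on this space.
- After a common orthogonal transformation of its positions, each feasible $\Theta$ differs from $\Theta^\circ$ by an element of this space of size $O(\|\eta(\Theta)-\eta(\Theta^\circ)\|)$.

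Hence the feasible log-means near $\log\mu$ form an analytic manifold of dimension $p$, and $\eta$ maps a neighborhood of $\Theta^\circ$ into it with rank $p$. This also holds for uncentered $\Theta^\circ$, because an affine bijection of $\mathcal P_d$ that preserves $\eta$ carries it to its centered version.

Since $\eta$ is polynomial, $p$ is its maximal rank. Taking radii and $\kappa$ that depend only on $d$, the formula for the maximal rank holds for all $m\ge1$ and all $n$ above some $n_1(d)$.

A *slice* is any complement $\mathcal S$ of $\ker D\eta(\Theta^\circ)$. The map $h\mapsto\eta(\Theta^\circ+h)$, $h\in\mathcal S$, is a chart of the manifold.

Orthogonality below refers to $\|\cdot\|$. Let $T$ be the range of $D\eta(\Theta^\circ)$, with projection $\Pi$ and $\Pi^\perp=I-\Pi$. The space $T$ contains the vectors that are constant on each group. Let $\mathcal H$ be the orthogonal complement of those vectors, and put $T_0=T\cap\mathcal H$. Then $\mathcal H=T_0\oplus T^\perp$ and $\dim T_0=p-n-1$. Define

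$$
s_t=\frac{Y^{(t)}}{t\mu}-1,\qquad M_t=\frac{Y^{(t)}-\theta_\star^{(t)}}{\mu},\qquad\zeta_t=M_t-M_{t-1}.
$$

These vectors lie in $\mathcal H$, and $s_t$ is bounded. The $\zeta_t$ are bounded martingale differences, so $M_t=\widetilde O(t^{1/2})$ by Azuma's inequality.

**Lemma 1.** *There are $\rho>0$ and analytic maps $x,F$ near $0\in\mathcal H$, with*

$$
x(s)=\Pi s+O(\|s\|^2),\qquad F(s)=\omega\Pi s+O(\|s\|^2), \tag{5}
$$

*such that $\|s_t\|\le\rho$ implies $\widehat\theta^{(t)}=t\mu\exp x(s_t)$ and*

$$
(t+1)s_{t+1}=ts_t+F(s_t)+\zeta_{t+1}. \tag{6}
$$

*The conditional covariance of $\zeta_{t+1}$ tends to the identity of $\mathcal H$ as $s_t\to0$.*

*Proof.* Write the means as $t\mu\exp(x)$; the node effects absorb the factor $t$. Up to scale and a constant, the objective is $\sum_e\mu_e\{\exp(x_e)-(1+s_e)x_e\}$. The set where it does not exceed its value at $x=0$ shrinks to $\{0\}$ as $s\to0$. Thus a minimizer exists and lies in the chart. At $s=0$ and $h=0$, the Hessian in the chart is the positive definite form $h\mapsto\|D\eta(\Theta^\circ)h\|^2$. The implicit function theorem gives a unique analytic minimizer $h(s)$ and the first part of (5).

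Rule (2) becomes $b_g\phi_e=\mu_e\exp(\omega x_e-c_g)$, where $c_g$ normalizes group $g$. Since $\Pi s\in\mathcal H$, we have $c_g=O(\|s\|^2)$. Set $F=\exp(\omega x-c)-1$, with $c$ read as a vector constant on groups. Finally, at $s=0$ and for $v\in\mathcal H$, the variance of $\langle\zeta_{t+1},v\rangle$ is $\sum_e\mu_ev_e^2$. ∎

### A.2 Supporting Lemmas and Proofs

The next lemma is a standard property of attracting points.

**Lemma 2.** *We have $\mathbb P(\mathcal E)>0$, and $s_t=\widetilde O(t^{-\min(\lambda,1/2)})$ almost surely on $\mathcal E$.*

*Proof.* Fix $\omega'\in(\omega,1)$, and shrink $\rho$ so that $\|F(s)\|\le\omega'\|s\|$ for $\|s\|\le\rho$. Suppose that $\|s_{t_0}\|\le\omega'\rho$ and that $\|M_t-M_{t_0}\|\le(1-\omega')\rho t$ for all $t>t_0$. Summing (6) gives $\|s_t\|\le\rho$ for all $t\ge t_0$, by induction. It then gives $\limsup\|s_t\|\le\omega'\limsup\|s_t\|$, so $\mathcal E$ occurs.

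For large $t_0$, the first condition has positive probability, because every count table with the correct group totals is attainable. The second has conditional probability at least $1/2$ by Azuma's inequality.

For the rate, put $U_t=\sum_{1\le r<t}\|s_r\|$. On $\mathcal E$, summing (6) gives $t\|s_t\|\le(\omega+\delta)U_t+O(t^{1/2+\delta})$ for every $\delta>0$. Therefore

$$
U_{t+1}\le\{1+(\omega+\delta)/t\}U_t+O(t^{-1/2+\delta}).
$$

Iteration gives $U_t=O(t^{\max(\omega,1/2)+2\delta})$, and the claim follows. ∎

For the rest of this subsection, let $\omega>1/2$, and let $K$ be the largest integer with $K\lambda<1/2$. Formal series in $\epsilon$ are truncated after degree $K$. Define the linear operator $\mathcal A$ by $\mathcal A[\epsilon^j]=\epsilon^j/(1-j\lambda)$. At $\epsilon=t^{-\lambda}$, it represents averaging over past checkpoints.

Consider a path $\Theta(\epsilon)=\Theta^\circ+\sum_{j=1}^K\epsilon^j\Theta_j$ and normalizers $c_g=\sum_{j=2}^Kc_{g,j}\epsilon^j$. With $x=\eta(\Theta(\epsilon))-\eta(\Theta^\circ)$, the *path equations* are

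$$
\sum_{e\in g}\mu_e\{\exp(\omega x_e-c_g)-1\}=0\quad\text{for every }g, \tag{7}
$$

$$
\sum_g\sum_{e\in g}\mu_e\big\{\mathcal A[\exp(\omega x_e-c_g)]-\exp(x_e)\big\}\nabla\eta_e(\Theta(\epsilon))=0. \tag{8}
$$

**Lemma 3.** *Almost surely on $\mathcal E$, the limit $\xi=\lim t^\lambda s_t$ exists in $T_0$. For any slice $\mathcal S$, equations (7)–(8) have a solution with $\Theta_j\in\mathcal S$ and $D\eta(\Theta^\circ)\Theta_1=\xi$ such that, at $\epsilon=t^{-\lambda}$,*

$$
\log\frac{\widehat\theta^{(t)}}{t\mu}=x+\widetilde O(t^{-1/2}),\qquad
\log\frac{\theta_\star^{(t)}}{t\mu}=\log\mathcal A[\exp(\omega x-c)]+\widetilde O(t^{-1/2}). \tag{9}
$$

*Proof. Step 1: Normal form.* We use Poincaré's method (Arnold, 1988). The linear part of $v(s)=F(s)-s$ is $-\lambda I$ on $T_0$ and $-I$ on $T^\perp$. There is a polynomial map $\Phi=(\Phi_1,\Phi_2):\mathcal H\to T_0\oplus T^\perp$ with $\Phi(s)=s+O(\|s\|^2)$ and

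$$
D\Phi_1\,v=-\lambda\Phi_1+O(\|s\|^{K+2}),\qquad D\Phi_2\,v=-\Phi_2+O(\|s\|^{K+1}). \tag{10}
$$

Indeed, construct $\Phi$ degree by degree. Take a monomial with $a$ factors from $T_0$ and $a'$ from $T^\perp$, where $a+a'\ge2$. Removing it from the first identity requires division by $a\lambda+a'-\lambda>0$. Removing it from the second requires division by $a\lambda+a'-1$, which is nonzero when $a+a'\le K$.

*Step 2: Martingale terms.* Put $\xi_t=t^\lambda\Phi_1(s_t)$. Taylor's formula, (6), (10), Lemma 2, and $(K+1)\lambda\ge1/2$ give, on $\mathcal E$,

$$
\xi_{t+1}-\xi_t=(t+1)^{\lambda-1}D\Phi_1(s_t)\zeta_{t+1}+\widetilde O(t^{-3/2}),
$$

$$
(t+1)\Phi_2(s_{t+1})-t\Phi_2(s_t)=D\Phi_2(s_t)\zeta_{t+1}+\widetilde O(t^{-1/2}).
$$

On the whole probability space, define

$$
G_t=t^{1/2-\lambda}\sum_{r>t}r^{\lambda-1}D\Phi_1(s_{r-1})\zeta_r.
$$

Given $\mathcal F_t$, it is centered and uniformly sub-Gaussian, so $G_t=\widetilde O(1)$. Summing the increments shows that $\xi_t$ converges on $\mathcal E$ to a limit $\xi$, with

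$$
\xi=\xi_t+t^{\lambda-1/2}\{G_t+o(1)\},\qquad\Phi_2(s_t)=\widetilde O(t^{-1/2}). \tag{11}
$$

Thus $s_t=s(t^{-\lambda})+\widetilde O(t^{-1/2})$, where $s(\epsilon)=\Phi^{-1}(\epsilon\xi)$.

*Step 3: Path equations.* We have $D\Phi(s)s'=\xi$, and (10) gives $D\Phi(s)v(s)=-\lambda\epsilon\xi+O(\epsilon^{K+1})$. Hence $F(s)=s-\lambda\epsilon s'$ as truncated series, that is, $1+s=\mathcal A[1+F(s)]$. Take the path $\Theta^\circ+h(s(\epsilon))$ and the normalizers from Lemma 1. Their normalization is (7), and the likelihood equation is (8). Finally, (9) follows from $\theta_\star^{(t)}/(t\mu)=1+s_t-M_t/t$ and $\epsilon^{K+1}\le t^{-1/2}$. ∎

The next proof follows the pattern of nonconvergence arguments for urns (Pemantle, 1990).

**Lemma 4.** *For every nonzero polynomial $f$ on $T_0$, we have $f(\xi)\ne0$ almost surely on $\mathcal E$.*

*Proof.* By induction on the degree, it suffices to show that $\mathcal B=\mathcal E\cap\{f(\xi)=0,\nabla f(\xi)\ne0\}$ is null. Define

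$$
\nu_t=\frac{\nabla f(\xi_t)}{\|\nabla f(\xi_t)\|},\qquad a_t=\frac{t^{1/2-\lambda}f(\xi_t)}{\|\nabla f(\xi_t)\|},\qquad H_t=a_t+\langle\nu_t,G_t\rangle.
$$

If the gradient vanishes, use a fixed unit vector and $a_t=0$. By (11) and Taylor's formula, $H_t\to0$ on $\mathcal B$. Lévy's zero–one law and dominated convergence for conditional expectations then give $\mathbb P(|H_t|\ge\delta\mid\mathcal F_t)\to0$ on $\mathcal B$, for every $\delta>0$.

For small $\rho$, Lemma 1 bounds $\mathrm{Var}(H_t\mid\mathcal F_t)$ below by a positive constant times $\mathbb P(\sup_{r\ge t}\|s_r\|\le\rho\mid\mathcal F_t)$. This probability tends to one on $\mathcal E$. Thus, eventually on $\mathcal E$,

$$
\mathbb E(H_t^2\mid\mathcal F_t)\ge a_t^2+C^{-1},\qquad\mathbb E(H_t^4\mid\mathcal F_t)\le C(a_t^4+1),
$$

with a nonrandom $C$. The Paley–Zygmund inequality gives $\mathbb P(|H_t|\ge\delta\mid\mathcal F_t)\ge\delta$ for a fixed $\delta>0$. Hence $\mathcal B$ is null. ∎

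A second subscript $j$ denotes the coefficient of $\epsilon^j$. The *coefficients of worker $i$* are $z_{i,0}$ and $(\beta_{i,j}-c_{i,j}/\omega,\ z_{i,j})_{1\le j\le K}$. The *coefficients of task type $k$* are $w_{k,0}$ and $(\gamma_{k,j},w_{k,j})_{1\le j\le K}$.

**Lemma 5.** *Let $\omega>3/4$, and let $f$ be a nonzero polynomial in the coefficients of $N$ workers and $N$ task types. Suppose $n,m\ge C_d(N+K)$, for a constant $C_d$ depending only on $d$. For almost every $\Theta^\circ$, there is a slice for which the path of Lemma 3 satisfies $f\ne0$ almost surely on $\mathcal E$.*

*Proof.* We first let the weights $\mu_e$ be arbitrary real numbers with group sums $b_g$, unrelated to $\Theta^\circ$. We construct one solution of (7)–(8) with $f\ne0$, and then return to the weights (3).

*Step 1: Solutions are rational.* Fix a $p$-dimensional subspace $\mathcal S$. Let $J$ be the restriction of $D\eta(\Theta^\circ)$ to it, and suppose $\mathcal I=J^\top\mathrm{diag}(\mu)J$ is nonsingular. Then $J$ has the maximal rank $p$, so its range contains the vectors constant on groups. For $h\in\mathcal S$, define $\Theta_1\in\mathcal S$ by letting $J\Theta_1$ equal $Jh$ minus its $\mu$-weighted group means. This definition is rational in $(\mu,\Theta^\circ,h)$. It leaves $h$ unchanged if $h$ already satisfies (7) at order one.

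At order $j\ge2$, equation (7) and the restriction of (8) to $\mathcal S$ form a square linear system for $(\Theta_j,c_{\cdot,j})$. Its right side is polynomial in the lower-order coefficients. The homogeneous version of (8) is

$$
J^\top\mathrm{diag}(\mu)\{(j-1)\lambda J\Theta_j-c_{\cdot,j}\}=0,
$$

which forces $(j-1)\lambda J\Theta_j=c_{\cdot,j}$. The homogeneous version of (7) then gives $(1-j\lambda)c_{\cdot,j}=0$. Thus the system is nonsingular. Given $\Theta_1$, a solution with $\Theta_j\in\mathcal S$ is therefore unique, rational in $(\mu,\Theta^\circ)$, and polynomial in $\Theta_1$.

*Step 2: Two ways to enlarge a solution.* In the construction, all $c_g$ vanish. Write $R[x]=\mathcal A[\exp(\omega x)]-\exp(x)$.

Start from a core network with at least $n_1(d)$ workers, constant paths, and positive weights. Choose its parameters so that $D\eta$ has maximal rank and the worker positions affinely span $\mathbb R^d$. Let $\mathcal S$ be a slice for the core. Give the core half of the collaboration weight $b_0$, and divide the other half among the workers added later. The core satisfies (7)–(8), and its $\mathcal I$ is nonsingular.

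Each operation below adds all new coordinates to $\mathcal S$, so that its dimension remains the maximal rank. New pairs that are not mentioned get weight zero.

**(W)** Add a worker $i$ whose path has $x_{ik}\equiv0$ for $d+1$ existing task types with affinely independent $w_{k,0}$. Give these pairs weight $b_i/(d+1)$. Give positive weight to one collaboration with a core worker, and choose $\alpha_i(\epsilon)$ so that $x\equiv0$ on that pair too.

The new pairs contribute nothing to (7)–(8). Their $d+2$ differentials are independent in the $d+2$ new coordinates. After a triangular change of variables, the new form $\mathcal I$ is the direct sum of the old form and a nonsingular diagonal form.

**(T)** Let $\bar z_i=(1,z_i^\top)^\top$. Add two task types with the same path and with opposite weights $\nu_i$ and $-\nu_i$ on each worker $i$, provided that

$$
\sum_i\nu_iR[x_{ik}]\,\bar z_i(\epsilon)=0,\qquad \Sigma=\sum_i\nu_i\bar z_{i,0}\bar z_{i,0}^\top\ \text{ is nonsingular}.
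$$

The first condition is (8) for the new coordinates. In all other equations, and in the group sums, the two copies cancel. After completing squares, their contribution to $\mathcal I$ is

$$
(y+l)^\top\Sigma(y+l)-(y'+l)^\top\Sigma(y'+l),
$$

where $y,y'$ are the new coordinates and $l$ is linear in the old ones. So $\mathcal I$ remains nonsingular.

*Step 3: Every path can be realized.* For $a\in\{0,\dots,K\}$, put $\tau_a=\lambda^{-1}\log(1+\lambda a\epsilon)$. Differentiation gives $(1-\lambda\epsilon\partial_\epsilon)\exp(\tau_a)=\exp(\omega\tau_a)$, so $R[\tau_a]=0$.

For any series $y$ without constant term, $R[y-\tau_a]$ vanishes at orders zero and one. Its coefficient at order $j\ge2$ is a polynomial in $a$ of degree at most $j$. The binomial series gives the coefficient of $a^j$ as

$$
\frac{(-1)^j}{j!}\Big\{\frac{\prod_{l=0}^{j-1}(\omega+l\lambda)}{1-j\lambda}-\prod_{l=0}^{j-1}(1+l\lambda)\Big\}
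=\frac{(-1)^j\lambda^2\prod_{l=0}^{j-2}(1+l\lambda)}{(j-2)!\,(1-j\lambda)}\ne0.
$$

These polynomials and the constant $1$ have distinct degrees, so they are linearly independent on $\{0,\dots,K\}$. Hence there are numbers $\nu_a(y)$ with

$$
\sum_a\nu_a(y)=1,\qquad\sum_a\nu_a(y)R[y-\tau_a]=0. \tag{12}
$$

Fix affinely independent points $v_0,\dots,v_d\in\mathbb R^d$. A tilde denotes a path minus its value at $\epsilon=0$. Add nodes in four stages.

1. For each $(a,r)$, use (T) to add a task type with constant position $v_r$ and $\widetilde\gamma=\tau_a$. Take $\nu_i=1$ on the core workers. This is allowed because $R[\tau_a]=0$.
2. For each $(a,r)$, use (W) to add a worker with constant position $v_r$ and $\widetilde\beta=-\tau_a$. Attach it to stage-1 task types with the same $a$.
3. Now (T) can add a task type with *any* path. Against worker $(a,r)$, it has $x=y_r-\tau_a$, where $y_r=\widetilde\gamma+v_r^\top\widetilde w$. The weights $\nu_a(y_r)$ satisfy both conditions of (T), by (12).
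4. To add a worker with *any* path, first use stage 3 to add task types with constant positions $v_r$ and $\widetilde\gamma=-\widetilde\beta-\widetilde z^\top v_r$, for $r=0,\dots,d$. Then apply (W).

In this way, realize $N$ worker paths and $N$ task-type paths at which $f\ne0$. This uses $O_d(N+K)$ nodes. Choose the core at the outset to contain all the remaining nodes.

*Step 4: Return to the true weights.* Fix $\mathcal S$ and $h=\Theta_1$ from the construction. Substitute $\mu_e=b_gy_e/\sum_{e'\in g}y_{e'}$ in Step 1 and clear denominators. We obtain a nonzero polynomial $\Psi(\Theta^\circ,y)$ whose nonvanishing implies $\det\mathcal I\ne0$ and $f\ne0$. The weights (3) correspond to $y=\exp\eta(\Theta^\circ)$.

The polynomials $\eta_e$ have no constant terms. They are linearly independent, since each has its own quadratic monomials. Thus $\Psi(\Theta^\circ,\exp\eta(\Theta^\circ))$ is a sum of nonzero polynomials times exponentials of distinct polynomials without constant terms. Along a generic ray, one term dominates all the others. This analytic function is therefore not identically zero, and its zero set is null.

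Outside that set, $\mathcal S$ is a slice and $f$ is a nonzero polynomial in $\xi\in T_0$. Lemma 4 completes the proof. ∎

### A.3 Proof of Theorem 1

*Step 1: Linearization.* Lemma 2 gives $\mathbb P(\mathcal E)>0$. Work on $\mathcal E$, and put

$$
\delta_t=\|s_t\|^2+\|M_t/t\|^2+\frac1t\Big(1+\sum_{1\le r<t}\|s_r\|^2\Big).
$$

Summing (6) and using $\Pi^\perp F(s)=O(\|s\|^2)$ gives $\Pi^\perp(s_t-M_t/t)=O(\delta_t)$. By (5),

$$
\log\widehat\theta^{(t)}-\log\theta_\star^{(t)}=\frac{\Pi M_t}t+O(\delta_t),\qquad
\frac{Y^{(t)}-\widehat\theta^{(t)}}{t\mu}=\frac{\Pi^\perp M_t}t+O(\delta_t). \tag{13}
$$

If $\omega<3/4$, Lemma 2 gives $\delta_t=o(t^{-1/2})$. If $\omega=3/4$, Lemma 3 gives $\delta_t=O(t^{-1/2})$.

*Step 2: The Gaussian limit.* When $\|s_{t-1}\|\le\rho$, let $\zeta_t'$ be $\zeta_t$ multiplied by the inverse square root of its conditional covariance. Otherwise, let $\zeta_t'$ be an independent, bounded, centered vector with identity covariance on $\mathcal H$. Put $M_t'=\sum_{r\le t}\zeta_r'$.

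This martingale has bounded increments with identity conditional covariance. So $M_t'/\sqrt t$ converges stably to a standard normal vector (Hall and Heyde, 1980, Corollary 3.1), and the limit is unchanged by conditioning on $\mathcal E$. On $\mathcal E$, the predictable quadratic variation of $M-M'$ is $o(t)$. Lenglart's inequality shows that $M_t/\sqrt t$ has the same conditional limit.

Since $\widehat\theta^{(t)}/(t\mu)\to1$, equation (13) and the dimensions of $T_0$ and $T^\perp$ give (i) and (ii).

*Step 3: The second-order term.* Let $\omega>3/4$, so that $K\ge2$ and $\widetilde O(t^{-1/2})=o(\epsilon^2)$. Write $x=\epsilon\xi+\epsilon^2x_2+\cdots$. Direct expansion gives

$$
\log\mathcal A[\exp(\omega x-c)]=\epsilon\xi+\epsilon^2\,\frac{\omega x_2+\lambda^2\xi^2/2-c_{\cdot,2}}{1-2\lambda}+O(\epsilon^3). \tag{14}
$$

By (9), $\log\theta_\star^{(t)}-\log\widehat\theta^{(t)}=\epsilon^2\Delta+o(\epsilon^2)$, where

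$$
\Delta=\frac{\lambda x_2+\lambda^2\xi^2/2-c_{\cdot,2}}{1-2\lambda}.
$$

The vector $(Y^{(t)}-\widehat\theta^{(t)})/(t\mu)$ has the same expansion. Both limits in (iii) therefore equal $\|\Delta\|^2$.

Equation (8) at order two says $\Delta\perp T$. Let $\eta^{(2)}$ be the quadratic part of $\eta$. Since $x_2-\eta^{(2)}(\Theta_1)$ and $c_{\cdot,2}$ lie in $T$,

$$
\Delta=\frac\lambda{1-2\lambda}\,\Pi^\perp\{\eta^{(2)}(\Theta_1)+\lambda\xi^2/2\},
$$

which is polynomial in $\xi$.

*Step 4: The term is nonzero.* The restriction of $T$ to collaboration pairs has dimension at most $(d+1)n<\binom n2$. So the indicator $\mathbf 1_e$ of some pair $e=\{i,\ell\}$ is not in $T$.

Take a perturbation of $\alpha$ alone, equal to the indicator of the workers $i,\ell$ plus a constant. Choose the constant so that its image $\xi^*$ lies in $\mathcal H$, and choose a slice containing the perturbation. Its quadratic part vanishes, and $(\xi^*)^2-2\cdot\mathbf 1_e\in T$. Thus $\Delta\ne0$ at $\xi^*$. Lemma 4 gives $\|\Delta\|^2>0$ almost surely on $\mathcal E$. ∎

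### A.4 Proof of Theorem 2

*Step 1: General position.* Put $y_i=(z_{i,0},\alpha_{i,1},z_{i,1})\in\mathbb R^{2d+1}$. There are $N=(d+1)(2d+3)$ monomials of degree at most two in these variables. Call $\Theta_1$ *good* if their evaluation matrix is nonsingular on every set of $N$ workers.

Goodness is the nonvanishing of a nonzero polynomial in $(Z^\circ,\Theta_1)$. For almost every $\Theta^\circ$, the good perturbations therefore form a dense open set. Goodness is unaffected by adding a constant to all $\alpha_{i,1}$ or by changing the $\beta_{i,1}$. So some good perturbation has a nonzero image in $T_0$. Choose a slice containing it. By Lemma 4, the random $\Theta_1$ of Lemma 3 is good almost surely on $\mathcal E$.

*Step 2: A negative direction on every $N$ workers.* Let $Z_j$ be the coefficient of $\epsilon^j$ in $Z(\epsilon)$. For all $i,\ell$, including $i=\ell$, define

$$
\Xi_{i\ell}=(\alpha_{i,1}+\alpha_{\ell,1}+z_{i,1}^\top z_{\ell,0}+z_{i,0}^\top z_{\ell,1})^2.
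$$

By (9) and (14), the collaboration log-targets agree up to $o(\epsilon^2)$ with the off-diagonal entries of

$$
L_t=a_t\mathbf 1^\top+\mathbf 1a_t^\top+Z_0Z_0^\top+\epsilon(Z_1Z_0^\top+Z_0Z_1^\top)
+\frac{\epsilon^2}{1-2\lambda}\Big\{\omega(Z_1Z_1^\top+Z_2Z_0^\top+Z_0Z_2^\top)+\frac{\lambda^2}2\Xi\Big\},
$$

for some vector $a_t$.

Given any $N$ workers, goodness provides a vector $v$ supported on them with prescribed values of $\sum_iv_i\psi(y_i)$ for all $N$ monomials $\psi$. Prescribe $1$ for the squared first coordinate of $z_{i,1}$, $-1$ for the squared first coordinate of $z_{i,0}$, and $0$ otherwise. Then $v^\top\mathbf 1=0$, $v^\top Z_0=v^\top Z_1=0$, and $v^\top\Xi v=-2$. Hence

$$
v^\top L_tv=-\lambda^2\epsilon^2/(1-2\lambda). \tag{15}
$$

*Step 3: The unobserved diagonal.* Suppose the lower bound fails. Along a subsequence, there are matrices $\Gamma_t=\alpha\mathbf 1^\top+\mathbf 1\alpha^\top+ZZ^\top$, with $Z\in\mathbb R^{n\times D}$, such that $\Gamma_t-L_t$ is $o(\epsilon^2)$ off the diagonal.

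The columns of $\Gamma_t-L_t$ lie in the span of the $N$ monomial vectors, $\alpha-a_t$, and the columns of $Z_2$ and $Z$. Its rank is therefore at most $N+1+d+D\le n-N$. By Weyl's inequality for singular values, at least $N$ of its diagonal entries are $o(\epsilon^2)$.

Pass to a subsequence on which these $N$ workers are fixed, and take their vector $v$ from Step 2. Then $v^\top\Gamma_tv=v^\top L_tv+o(\epsilon^2)$, which is eventually negative by (15). But $v^\top\Gamma_tv=\|Z^\top v\|_2^2\ge0$, a contradiction.

*Step 4: Dimension $n-1$.* Let $P_n=I-\mathbf 1\mathbf 1^\top/n$. Complete the collaboration log-targets to a symmetric matrix $L$ with a large constant diagonal. Then $P_nLP_n=ZZ^\top$ with $Z\in\mathbb R^{n\times(n-1)}$ of full rank, and $L-P_nLP_n$ has the form $\alpha\mathbf 1^\top+\mathbf 1\alpha^\top$. The columns of $Z$ together with $\mathbf 1$ span $\mathbb R^n$. So $\gamma$ and $W$ can match the participation log-targets exactly. ∎

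### A.5 Proof of Theorem 3

*Step 1: A universal matrix.* Introduce worker variables $z_0,(\beta_j,z_j)_{j\ge1}$ and task variables $w_0,(\gamma_j,w_j)_{j\ge1}$. Each scalar variable with index $j$ has weight $j$, and $|\psi|$ denotes the weight of a monomial $\psi$. Put $\widetilde\beta=\sum_{j\ge1}\beta_j\epsilon^j$, and define $\widetilde\gamma,\widetilde z,\widetilde w$ likewise. Expand, through degree $K$,

$$
z_0^\top w_0+\log\mathcal A\big[\exp\{\omega(\widetilde\beta+\widetilde\gamma+\widetilde z^\top w_0+z_0^\top\widetilde w+\widetilde z^\top\widetilde w)\}\big]
=\sum_{\psi,\chi}C_{\psi\chi}\,\epsilon^{|\psi|+|\chi|}\,\psi\chi. \tag{16}
$$

Here $\psi$ ranges over worker monomials of weight at most $K$ and degree at most $K$ in $z_0$, and $\chi$ over the corresponding task monomials. The coefficient is zero if $|\psi|+|\chi|>K$. Let $C(\epsilon)$ be the matrix $(C_{\psi\chi}\epsilon^{|\psi|+|\chi|})$ over nonconstant $\psi,\chi$. It depends only on $d$ and $\omega$.

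By the Smith normal form over convergent power series, the singular values of $C(\epsilon)$ have exact orders $\epsilon^{j_1},\epsilon^{j_2},\dots$, with $j_1\le j_2\le\cdots$ in $\{0,1,\dots,\infty\}$. Define $D^*=\#\{a:j_a\le K\}$.

Let $N$ be the number of worker monomials, including the constant. Apply Lemma 5 to the product of the two evaluation determinants, on $N$ workers and on $N$ task types. This fixes $N_0$. By (9), the matrix $L_t^B$ of participation log-targets then satisfies

$$
P_nL_t^BP_m=V_1C(t^{-\lambda})V_2^\top+\widetilde O(t^{-1/2}),
$$

where the centered evaluation matrices $V_1,V_2$ have full column rank and do not depend on $t$. The Eckart–Young theorem gives

$$
nm\inf_{\Theta\in\mathcal P_D}\mathrm{Err}^B_t(\Theta)=\sum_{a>D}\sigma_a^2(P_nL_t^BP_m).
$$

Since $K\lambda<1/2\le(K+1)\lambda$, Weyl's inequality yields the stated rates, with $j(D)=j_{D+1}$.

*Step 2: The first jump.* The block of $C(\epsilon)$ indexed by $(z_0,w_0)$ is $I_d+O(\epsilon)$ and contributes $d$ singular values of order one. By (14), its Schur complement is $\lambda\epsilon^2/(1-2\lambda)$ times the coefficient matrix of

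$$
z_1^\top w_1+\frac\lambda2(\beta_1+z_1^\top w_0+\gamma_1+z_0^\top w_1)^2,
$$

up to $O(\epsilon^3)$. The rows $1,z_0$ and the columns $1,w_0$ are deleted.

The expression in parentheses is the inner product of $(\beta_1,z_1,1,z_0)$ and $(1,w_0,\gamma_1,w_1)$. Its square matches $\binom{2d+3}2$ distinct worker monomials one-to-one with distinct task monomials. The deletions remove $2(d+1)$ of the matched pairs and leave $(d+1)(2d+1)$.

The term $z_1^\top w_1$ adds entries from the rows $z_1$ to the columns matched with $\beta_1z_0$. This is a triangular modification and preserves the rank. Exactly $d+(d+1)(2d+1)=2d^2+4d+1$ exponents are therefore at most two. Since $K=2$ for $3/4<\omega\le5/6$, part (i) follows.

*Step 3: An upper bound.* Let $q=\lfloor K/2\rfloor$. Let $N_q$ count the nonconstant monomials of weight at most $q$ in $(\beta_j,z_j)_{j\ge1}$. Every nonzero entry of $C(\epsilon)$ has $|\psi|\le q$ or $|\chi|\le q$. Hence

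$$
D^*\le\operatorname{rank}C(\epsilon)\le2(K+1)^d(N_q+1). \tag{17}
$$

*Step 4: A lower bound.* Let $C_q$ be the $N_q\times N_q$ matrix $(C_{\psi\chi})$ on those monomials and their task counterparts. If $\det C_q\ne0$, the corresponding submatrix of $C(\epsilon)$ has smallest singular value at least a constant times $\epsilon^{2q}$. Then $D^*\ge N_q$.

For fixed $q$, the determinant is a rational function of $\lambda$. We show that it is nonzero by evaluating it at $\lambda=2/3$, $\omega=1/3$. This is a purely algebraic evaluation. Set $z_0=w_0=0$, and discard worker and task monomials of weight above $q$. Suppress $\epsilon$, whose power is recorded by the weight.

Put $\varphi=\exp(\omega\widetilde\beta)$ and $\varphi'=\exp(\omega\widetilde\gamma)$, and let $(\cdot)_j$ denote the part of weight $j$. For $1\le j\le q$, define the vector of polynomials

$$
\Lambda_j=\frac1{\mathcal A[\varphi]}\Big(\frac{j\lambda\,\varphi_j}{1-j\lambda},\ \big\{\sqrt{\omega^r/r!}\,(\varphi\,\widetilde z^{\otimes r})_j\big\}_{r=1}^q\Big),
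$$

and define $\Lambda_j'$ in the same way from the task variables. Expand $\exp(\omega\widetilde z^\top\widetilde w)$ and use

$$
\frac1{1-(j+l)\lambda}-\frac1{(1-j\lambda)(1-l\lambda)}=\frac{jl\lambda^2}{\{1-(j+l)\lambda\}(1-j\lambda)(1-l\lambda)}.
$$

This gives

$$
\mathcal A[\varphi\varphi'\exp(\omega\widetilde z^\top\widetilde w)]=\mathcal A[\varphi]\,\mathcal A[\varphi']\,(1-Q),\qquad
Q=\sum_{j,l=1}^q\frac{\Lambda_j^\top\Lambda_l'}{(j+l)\lambda-1}.
$$

At $\lambda=2/3$, the matrix with entries $\{(j+l)\lambda-1\}^{-1}=\int_0^1y^{(j+l)\lambda-2}\,dy$ is positive definite. Thus $Q=\sum_a\psi_a\psi_a'$, where the polynomials $\psi_a$ have the same span as the coordinates of the $\Lambda_j$, and $\psi_a'$ is the task copy of $\psi_a$.

After taking logarithms, the factors $\mathcal A[\varphi]$ and $\mathcal A[\varphi']$ contribute no mixed terms. So $-C_q$ is the coefficient matrix of

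$$
-\log(1-Q)=\sum_{r\ge1}\frac1r\sum_{a_1,\dots,a_r}(\psi_{a_1}\cdots\psi_{a_r})(\psi'_{a_1}\cdots\psi'_{a_r}).
$$

It is a positive combination of outer products of the coefficient vectors of $\psi_{a_1}\cdots\psi_{a_r}$.

The first $d+1$ coordinates of $\Lambda_j$ have no constant term, and their linear parts are nonzero multiples of $\beta_j$ and the coordinates of $z_j$. By downward induction on degree, products of the $\psi_a$ span all nonconstant monomials of weight at most $q$. Hence $-C_q$ is positive definite at $\lambda=2/3$.

Therefore $\det C_q$ has finitely many zeros. Exclude each $\omega$ at which $\det C_{q(\omega)}$ vanishes. Only finitely many values of $q$ occur on $(3/4,1-\delta]$, so finitely many points of that interval are excluded.

*Step 5: Counting partitions.* Let $\mathrm{par}(j)$ be the number of partitions of $j$. There are $d+1$ variables of each positive weight, so

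$$
N_q+1=\sum_{l_0+\dots+l_d\le q}\ \prod_{a=0}^d\mathrm{par}(l_a).
$$

Hardy and Ramanujan (1918) give $\log\mathrm{par}(j)=\pi\sqrt{2j/3}+O(\log j)$. The sum has at most $(q+1)^{d+1}$ terms. Concavity of the square root therefore gives

$$
\log N_q=\pi\sqrt{2(d+1)q/3}+O(\log q).
$$

Since $q=1/(4\lambda)+O(1)$, bound (17) and Step 4 prove part (ii). ∎

*Proof of Remark 1.* Without collaboration, the feasible log-means near $\log\mu$ are the matrices whose doubly centered version has rank $d$. They form an analytic manifold of dimension $(d+1)(n+m-d-1)$. The map $\eta$ is a submersion onto it wherever the centered $Z$ and $W$ have rank $d$. This replaces the facts cited in Section A.1.

In Lemma 5, take a core with at least $d+1$ workers and $d+1$ task types. Omit $\alpha_i$ and the collaboration pair from (W), which then adds $d+1$ coordinates and $d+1$ weighted pairs. With this value of $p$, and with $\dim T_0=p-n$, the rest of Lemmas 1–5, Steps 1–2 of Section A.3, and the proof of Theorem 3 apply unchanged. ∎
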